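# Semi-Crowdsourced Clustering with Unseen Clusters: A Square-Root Law for the Number of Annotated Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semi-crowdsourced clustering, a crowd annotates $n$ of $N$ objects, and a similarity learned from the annotations is used to cluster all of them. Known guarantees need at least as many annotated objects as there are clusters. We show that far fewer can suffice, and we determine how many.

Suppose that at most $r$ clusters are obtained by thresholding an unknown symmetric linear similarity on arbitrary $d$-dimensional features. Given correct pairwise labels on $n$ random objects, a polynomial-time algorithm misclusters an expected fraction

$$O\Big(\frac{d\min(d,r)}{n}+\min\Big\{\frac{d\sqrt r}{n},\frac{d^2N}{n^2}\Big\}\Big)$$

of the collection. For $d\ge24$, $r\ge2$ and $n\le N/4$, this rate, capped at one, is minimax optimal up to absolute constants. It remains optimal for positive semi-definite similarities when $r\ge d$. In particular, $O(d\sqrt{N/\varepsilon})$ annotated objects give error $\varepsilon$ for any number of clusters.

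The main tool is a generalization bound of order $1/n^2$ for pairs, which holds after a small set of objects is discarded. A second algorithm, polynomial for fixed $d$, tolerates noisy answers that are informative on average and independent on disjoint pairs. At a fixed noise level it loses a logarithmic factor, plus a term proportional to the fraction of outliers.

## 1 Introduction

Crowdclustering [1] groups objects according to the judgments of human workers, and it requires every object to be shown to a worker. To remove this requirement, Yi, Jin, Jain, Jain and Yang [2] introduced *semi-crowdsourced clustering*. The crowd annotates a random subset of $n\ll N$ objects, for example with keywords. A similarity $\mathbf x^\top M\mathbf x'$ is fitted to the resulting pairwise labels and is then used to cluster the whole collection.

The basic question about this framework is how large $n$ must be for the final clustering to be accurate. The theorem in [2] controls the estimation error of $M$, and does not bound the number of misclustered objects. The bounds on that number that we know of require $n$ to grow at least linearly with the number $r$ of clusters. They are therefore vacuous for tasks such as grouping photographs by person or records by product, where $r$ can be proportional to $N$. Yet these tasks give the strongest reason to learn a similarity: unlike a classifier, it can form clusters that no worker has seen.

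We answer this question for clusterings defined by a thresholded symmetric linear similarity, with no assumption on the features or on the cluster sizes. Table 1 shows the answer. The cost first grows linearly in $r$, then stays constant, and then grows like $\sqrt r$.

Table 1: Number of randomly chosen, correctly annotated objects that is necessary and sufficient for expected error $\varepsilon$, up to absolute constants. Here $d\ge24$, $\varepsilon$ is below a small constant, and $\varepsilon N/d^2$ is above a large constant.

| Number of clusters | $2\le r\le d$ | $d\le r\le d^2$ | $d^2\le r\le\varepsilon N$ | $r\ge\varepsilon N$ |
|---|---|---|---|---|
| Annotated objects | $dr/\varepsilon$ | $d^2/\varepsilon$ | $d\sqrt r/\varepsilon$ | $d\sqrt{N/\varepsilon}$ |

The difficulty is that the $\binom n2$ labeled pairs are dependent. Standard arguments treat them as about $n$ independent examples and give a pair error of order $1/n$ at best. With $r$ equal clusters, declaring every pair different already has pair error below $1/r$, so such bounds say nothing when $n<r$. We show that the dependence affects only a few objects. Outside an $O(d^2/n)$ fraction of the objects, the pair error is $O(d^2/n^2)$, as if the labeled pairs were independent.

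The algorithm has three components: (i) fitting a maximum-margin similarity, with no semi-definite constraint; (ii) removing the objects responsible for many violations of transitivity in the whole collection; and (iii) clustering the rest by random pivoting.

Besides the matching lower bound, we prove three further results.

* At a fixed noise level, one noisy answer per annotated pair gives the same rate up to a logarithm, by an algorithm that is polynomial for fixed $d$. Outliers add a term proportional to their number.
* For symmetric similarities and an unrestricted number of clusters, choosing the objects adaptively does not improve the rate (for $d\ge24$ and $n\le N/28$).
* If no similarity fits exactly, matching the best one up to a small additive error can require $N^{1-o(1)}$ randomly annotated objects.

Related work and the origins of the techniques are discussed in Section 4.

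## 2 Semi-Crowdsourced Clustering with Unseen Clusters

We first define the problem. We then give an algorithm for correct pairwise labels, followed by one for noisy labels.

### 2.1 Problem Definition and Framework

The objects $1,\dots,N$ have arbitrary feature vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, all known to the learner. For a clustering $C$, write $C_{uv}=1$ if $u$ and $v$ share a cluster and $C_{uv}=-1$ otherwise. The true clustering is $T$.

Let $\operatorname{dist}(C,T)$ be the smallest number of objects whose removal makes $C$ and $T$ identical. This is the usual number of misclustered objects under the best one-to-one matching of clusters. It satisfies the triangle inequality. It is also at least the size of any family of disjoint pairs on which $C$ and $T$ disagree. The error of $C$ is $\operatorname{err}(C)=\operatorname{dist}(C,T)/N$.

For a symmetric matrix $M$, fix one of the two similarities

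$$\operatorname{sim}_M(u,v)=\mathbf x_u^\top M\mathbf x_v\qquad\text{or}\qquad \operatorname{sim}_M(u,v)=-(\mathbf x_u-\mathbf x_v)^\top M(\mathbf x_u-\mathbf x_v).\tag{1}$$

The first is the form used in [2], and the second is the Mahalanobis form. Unless stated otherwise, our results hold for both. We call $T$ **linear** if there are $M$ and $\theta$ such that

$$T_{uv}\big(\operatorname{sim}_M(u,v)-\theta\big)>0\quad\text{for all }u,v.$$

The learner receives the pairwise labels within a uniformly random set of $n$ objects and outputs a clustering $\widehat C$ of all $N$ objects. It knows an upper bound $r$ on the number of clusters, and $r=N$ is always allowed. Define

$$\rho=\min\Big\{1,\ \frac{d\min(d,r)}{n}+\min\Big(\frac{d\sqrt r}{n},\frac{d^2N}{n^2}\Big)\Big\}.\tag{2}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated. Running times refer to rational features.

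### 2.2 Learning a Clustering from Correct Pairwise Labels

In this subsection the labels are correct. Suppose that workers answer independently and each is right with probability at least $1/2+\gamma$. Then a majority of $O(\gamma^{-2}\log n)$ answers per pair makes all labels correct with probability $1-1/n$.

**Sampling step.** Put $p=n/(2N)$ and $\lambda=p/(1-p)$. Draw $n'\sim\mathrm{Bin}(N,p)$ and keep a random subset $S$ of $n'$ annotated objects. By Chebyshev's inequality, $n'>n$ has probability at most $2/n$. At a cost of $2/n$ in expected error, we may therefore assume that $S$ contains each object independently with probability $p$.

**Similarity learning step.** Solve

$$\min_{M=M^\top,\ \theta}\ |M|_F^2+\theta^2\quad\text{s.t.}\quad T_{uv}\big(\operatorname{sim}_M(u,v)-\theta\big)\ge1\ \text{ for distinct }u,v\in S.\tag{3}$$

Let $\widehat G$ be the graph on all $N$ objects that joins distinct $u,v$ when $\operatorname{sim}_M(u,v)>\theta$.

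**Outlier removal step.** Call a triple *bad* if it spans exactly two edges of $\widehat G$. With a variable $z_v$ for each object and $y_e$ for each pair, solve

$$\min_{z,y\ge0}\ \sum_vz_v+\lambda\sum_ey_e\quad\text{s.t.}\quad\sum_{v\in t}z_v+\sum_{e\subset t}y_e\ge1\ \text{ for every bad triple }t.\tag{4}$$

Make each object of $\widehat R=\{v:z_v\ge1/6\}$ a singleton cluster.

**Clustering step.** Apply the pivot method [3] to the other objects. It repeatedly picks a uniformly random remaining object and removes it, together with its remaining neighbors in $\widehat G$, as one cluster.

The analysis uses one property of (3). Fix the true labels, and consider a rule that predicts all pairs from the labels within $S$. We call the rule **stable of size $k$** if there is a map $S\mapsto B(S)\subseteq S$ with $|B(S)|\le k$ such that:

* the predictions depend only on $B(S)$ and are correct on all pairs within $S$;
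* $B(S)\subseteq S'\subseteq S$ implies $B(S')=B(S)$.

Program (3) is stable of size $d(d+1)+2$ (Appendix B). The following generalization bound applies to any symmetric binary relation, whether or not it is a clustering.

**Theorem 1.** *Let $S$ contain each object independently with probability $p\in(0,1)$, and let $\lambda=p/(1-p)$. For any stable rule of size $k$, there is a set $R$ of objects, determined by $B(S)$, such that the number $m$ of wrongly predicted pairs with both objects outside $R$ satisfies*

$$\mathrm E|R|\le\frac{4k}{\lambda},\qquad \mathrm E\,m\le\frac{k}{\lambda^2}.$$

Thus $R$ is an $O(k/n)$ fraction of the objects, and $m$ is an $O(k/n^2)$ fraction of the pairs. The learner does not know $R$, and program (4) finds a substitute for it.

When $r\le d$, we replace the last three steps by a standard multiclass support vector machine. We fit affine scores $f_c$ of minimum total squared norm, one for each cluster seen in $S$, so that each object of $S$ scores at least one higher for its own cluster than for any other. Every object is then assigned to its highest score.

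**Theorem 2.** *Let $T$ have at most $r$ clusters.*

*(a) If $\widehat G$ is produced by any stable rule of size $k$, the outlier removal and clustering steps give*

$$\mathrm E\operatorname{err}(\widehat C)=O\Big(\frac kn+\min\Big\{\frac{\sqrt{rk}}n,\frac{kN}{n^2}\Big\}\Big).$$

*(b) If $T$ is linear, the algorithm above runs in polynomial time and has $\mathrm E\operatorname{err}(\widehat C)=O(\rho)$.*

Part (a) also covers kernel similarities, which [2] proposed as future work. Suppose the pairs are mapped into the unit ball of a Hilbert space, where their labels are separated with margin $\mu$ by a hyperplane through the origin. Run the perceptron on the pairs within $S$, always updating on the first violated pair in a fixed order. It stops after at most $\mu^{-2}$ updates, and deleting objects that occur in no update leaves the run unchanged. So (a) holds with $k=2\mu^{-2}$ in any dimension.

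### 2.3 Learning a Clustering from Noisy Annotations

Now each pair has a single random answer $A_{uv}\in[0,1]$, which is revealed if both objects are annotated. We assume that the answers are independent of the sample, and that the answers on any family of disjoint pairs are mutually independent. Answers on overlapping pairs may be dependent, as they are when each object receives random keywords.

For a known level $\tau\in[0,1]$ and a known $\gamma\in(0,1]$, call a pair *informative* if

$$T_{uv}(\mathrm EA_{uv}-\tau)\ge\gamma.$$

A small $\tau$ allows most same-cluster pairs to be answered wrongly.

The next result applies to any finite family of candidate clusterings, such as the outputs of a clustering algorithm under different metrics. The algorithm is a tournament. It compares two candidates on disjoint annotated pairs about which they disagree (Appendix C).

**Theorem 3.** *Let $\mathcal F$ be a finite family of clusterings with at most $r$ clusters each, fixed before annotation, and put $L=\ln(3n|\mathcal F|)$. Suppose that, outside some set of at most $\eta N$ objects, all pairs are informative and $T$ agrees with a member of $\mathcal F$. Then an algorithm that is polynomial in $N$ and $|\mathcal F|$, and does not know $\eta$, achieves*

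$$\mathrm E\operatorname{err}(\widehat C)=O\Big(\frac\eta\gamma+\frac{L}{\gamma^2n}+\min\Big\{\frac{\sqrt{rL}}{\gamma n},\frac{LN}{\gamma^2n^2}\Big\}\Big).$$

**Corollary 1.** *Let $T$ have at most $r$ clusters. Suppose that, outside some set of at most $\eta N$ objects, $T$ is linear and all pairs are informative. Then expected error $O(\eta/\gamma+\gamma^{-2}\rho\log N)$ is achievable in time $N^{O(d^2)}$ times a polynomial in the input size.*

## 3 Lower Bounds

The bounds in this section hold for correct labels and for all learners, including randomized learners with unlimited computation.

### 3.1 Randomly Chosen Objects

**Theorem 4.** *Let $d\ge24$, $r\ge2$ and $1\le n\le N/4$. There are features such that every learner has expected error $\Omega(\rho)$ on some linear clustering with at most $r$ clusters. If $r\ge d$, this holds with $M\succeq0$.*

Theorems 2 and 4 show that the minimax error is $\Theta(\rho)$, which gives Table 1. The term $d\min(d,r)/n$ does not follow from counting parameters, because changing one entry of $M$ usually destroys transitivity. We construct $\Omega(d\min(d,r))$ points that can each be moved independently between two clusters while the thresholded similarity remains an equivalence relation.

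### 3.2 Adaptively Chosen Objects

An *adaptive* learner picks its $n$ objects one at a time, using the features and the labels among the objects already picked.

**Theorem 5.** *Let the number of clusters be unrestricted.*

*(a) For $d\ge24$ and $1\le n\le N/28$, there are features such that every adaptive learner has expected error $\Omega(\min\{1,d^2N/n^2\})$ on some linear clustering.*

*(b) Let $N=K^2$ with $K\ge8$ even. There are features in the plane such that every adaptive learner with $n\le\sqrt N/4$ has expected error at least $1/32$ on some clustering that is linear in the Mahalanobis form with $M\succeq0$.*

For $r=N$, the bound in (a) has the same order as $\rho$. Random sampling, as proposed in [2], is then optimal in the worst case.

### 3.3 Imperfect Features

Let $\operatorname{opt}(T)$ be the smallest fraction of objects whose removal makes $T$ linear. With correct labels, Corollary 1 gives error $O(\operatorname{opt}(T))+\varepsilon$ from $O(d\sqrt{N\log N/\varepsilon})$ objects. The constant in front of $\operatorname{opt}(T)$ cannot be reduced to one with any polynomially sublinear random sample.

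**Theorem 6.** *For every $\kappa>0$ and infinitely many $N$, there are features in the plane such that every learner using $n\le N^{1-\kappa}$ random objects has $\mathrm E\operatorname{err}(\widehat C)\ge\operatorname{opt}(T)+1/13$ for some clustering $T$.*

All proofs are in the supplementary material.

## 4 Related Work and Discussion

Learning a metric from pairwise constraints in order to cluster goes back to [4], and our setting is that of [2]. The closest earlier guarantee is due to Ashtiani and Ben-David [5], who learn a representation for $k$-means from a clustered random sample. Up to logarithms, they need $(r+P)/\varepsilon^2$ objects for additive excess error $\varepsilon$, where $P$ is a pseudo-dimension. For finite families, Theorem 3 replaces $r$ by a square-root term at the price of a constant approximation factor. Theorem 6 shows that such a price is necessary.

Generalization bounds for metric learning [6, 7, 8] and fast rates for U-statistics [9] control an average loss over pairs, at rates no faster than $1/n$. Maurer [10] studies the transfer of a learned similarity to new categories, also through a loss on pairs. Kushagra, Ben-David and Ilyas [11] select a clustering for de-duplication under a pairwise loss, given a metric that is already informative. Methods based only on pairwise queries, including the recent [12, 13], do not use features and cannot place objects that were never queried.

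Several of our tools are borrowed.

* Stable compression, including its use for support vector machines and the perceptron, is studied in [14, 15].
* Identity (5) below is a form of the sampling lemma [16]. The switching argument that follows it is in the spirit of hard-core arguments for independent sets and containers [17, 18].
* The rounding is a penalized form of correlation clustering with outliers [19], analyzed as in [3].
* The tournament follows Birgé [20].
* The moment matching in Theorem 6 follows lower bounds for counting distinct elements [21].

To our knowledge, the new contributions are the $1/n^2$ bound of Theorem 1, the resulting rates and the lower-bound constructions.

Two questions remain open. First, for $r<d$ our lower bound uses indefinite matrices, and we do not determine whether the constraint $M\succeq0$ improves the rate in that range. Second, with a single noisy answer per pair, we do not know whether the square-root rate is achievable in time polynomial in $d$.

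## Supplementary Material

### A Proof of Theorem 1

Adding one object to a set multiplies its probability by $\lambda$. Hence, for every function $\phi$,

$$\mathrm E\sum_{v\notin S}\phi(S,v)=\frac1\lambda\,\mathrm E\sum_{v\in S}\phi(S\setminus\{v\},v).\tag{5}$$

For each possible value $B$ of $B(S)$, define

$$b_v=b_v(B)=\Pr\big[B(S\cup\{v\})\ne B\ \big|\ B(S)=B\big].$$

By stability, deleting $v$ from $S$ can change $B(S)$ only if $v\in B(S)$. So (5) gives

$$\mathrm E\sum_vb_v(B(S))\le k/\lambda.\tag{6}$$

Now fix $B$, and take all probabilities conditionally on $B(S)=B$. Let $G$ be the graph of wrongly predicted pairs, which depends only on $B$.

Fix an object $v$. If $S$ contains a $G$-neighbor of $v$, then $B(S\cup\{v\})\neq B$, because the rule is correct within its sample. So $S$ contains a neighbor of $v$ with probability at most $b_v$.

Let $u$ be a neighbor of $v$. With probability at least $1-b_v-b_u$, the set $S$ contains no neighbor of $v$ and satisfies $B(S\cup\{u\})=B$. Adding $u$ to these sets is injective, preserves $B$, and multiplies their probabilities by $\lambda$. Therefore

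$$\Pr[\,u\text{ is the only neighbor of }v\text{ in }S\,]\ge\lambda(1-b_u-b_v).$$

These events are disjoint for different $u$, and their union has probability at most $b_v$. Thus

$$b_v\ \ge\ \lambda\sum_{u:\,uv\in G}(1-b_u-b_v)_+ .\tag{7}$$

Put $R=\{v:b_v>1/4\}$, so that $|R|\le4\sum_vb_v$. By (7), each $v\notin R$ has at most $2b_v/\lambda$ neighbors outside $R$. Hence $m\le\sum_vb_v/\lambda$. Averaging over $B$ and using (6) proves both bounds. ∎

### B Proof of Theorem 2

**Lemma 1.** *If two clusterings $C,T$ disagree on $m$ pairs and $T$ has at most $r$ clusters, then $\operatorname{dist}(C,T)\le\min\{m,2\sqrt{rm}\}$.*

*Proof.* Deleting one object from each such pair gives the first bound.

For the second, let $C(v)$ and $T(v)$ be the clusters containing $v$. Call $v$ good if $C(v)\cap T(v)$ contains more than half of $C(v)$ and more than half of $T(v)$. A cluster contains at most one such intersection, so $C$ and $T$ agree on the good objects.

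If $v$ is not good, then either $|T(v)\setminus C(v)|\ge|T(v)|/2$, or $|C(v)\setminus T(v)|\ge|C(v)\cap T(v)|>|T(v)|/2$. In both cases $v$ lies in at least $|T(v)|/2$ disagreeing pairs. If the $c$-th true cluster has $a_c$ objects that are not good, it follows that $\sum_ca_c^2/2\le2m$. By Cauchy–Schwarz, $\sum_ca_c\le2\sqrt{rm}$. ∎

**Part (a).** Take $R$ and $m$ from Theorem 1. Since $T$ is transitive, a bad triple that avoids $R$ contains a wrongly predicted pair outside $R$. So the indicators of $R$ and of these $m$ pairs are feasible for (4), and its value is at most $|R|+\lambda m$.

For the optimal solution, $|\widehat R|\le6\sum_vz_v$. Every bad triple $t$ that avoids $\widehat R$ has $\sum_{e\subset t}y_e\ge1/2$.

Let $\widehat m$ count the pairs outside $\widehat R$ on which $\widehat C$ and $\widehat G$ disagree. We bound it as in [3]. For a bad triple $t$ avoiding $\widehat R$, let $\pi_t$ be the probability that one of its objects becomes a pivot while all three remain. Each such event creates one disagreement, on the pair opposite the pivot, and every disagreement arises this way.

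For a fixed pair $e$, the events that $e$ becomes a disagreement through the different triples $t\supset e$ are disjoint and have probabilities $\pi_t/3$. Hence $\sum_{t\supset e}\pi_t\le3$, and

$$\mathrm E[\widehat m\mid S]=\sum_t\pi_t\le2\sum_t\pi_t\sum_{e\subset t}y_e\le6\sum_ey_e.$$

Combining these bounds with Theorem 1,

$$\mathrm E\big[|R|+|\widehat R|+\lambda(m+\widehat m)\big]\le7\,\mathrm E\big[|R|+\lambda m\big]\le35k/\lambda.$$

Outside $R\cup\widehat R$, the clusterings $\widehat C$ and $T$ disagree on at most $m+\widehat m$ pairs. Lemma 1 and Jensen's inequality give

$$\mathrm E\operatorname{dist}(\widehat C,T)\le\frac{35k}\lambda+\min\Big\{\frac{35k}{\lambda^2},\frac{12\sqrt{rk}}\lambda\Big\}.$$

Since $\lambda\ge n/(2N)$, this proves (a).

**Part (b), case $r>d$.** Program (3) is feasible, by rescaling the true $(M,\theta)$. It is strictly convex in $D=d(d+1)/2+1$ variables, so it has a unique solution $h(S)$. By the optimality conditions and Carathéodory's theorem for cones, at most $D$ of its constraints already determine this solution. Hence some $B\subseteq S$ with $|B|\le2D$ has $h(B)=h(S)$.

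Let $B(S)$ be the first such set in a fixed order. If $B(S)\subseteq S'\subseteq S$, then $h(S)$ is feasible for $S'$ and optimal for the weaker constraints of $B(S)$. So $h(S')=h(S)$, and then $B(S')=B(S)$. The rule is therefore stable of size $2D$, and (a) applies.

**Part (b), case $r\le d$.** Choose a representative $u_c$ of each true cluster. For every object $v$, the unique maximizer of $\operatorname{sim}_M(v,u_c)$ is its own cluster. Up to a term that does not depend on $c$, these scores are affine in $\mathbf x_v$. So the multiclass program is feasible.

As above, its solution is determined by at most $r(d+1)$ constraints, each involving one object. Deleting any other object leaves the solution unchanged, unless that object is the only sampled member of its cluster. Thus at most $r(d+2)$ objects $v\in S$ are misassigned by the rule trained on $S\setminus\{v\}$. By (5), the expected number of misassigned objects is at most $r(d+2)/\lambda$, which gives error $O(dr/n)$.

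In both cases the algorithm solves linear and convex quadratic programs of polynomial size, so it runs in polynomial time. ∎

### C Proofs of Theorem 3 and Corollary 1

**Lemma 2.** *Let $C,C'$ have at most $r$ clusters each, and let $s\ge1$ be an integer. One can find in polynomial time disjoint sets $U_1,V_1,\dots,U_\ell,V_\ell$ of size $s$ such that $C$ and $C'$ disagree on every pair in each $U_i\times V_i$, and*

$$\operatorname{dist}(C,C')\le2s\ell+6r(s-1).$$

*Proof.* Each cluster of either clustering is cut into pieces by the other clustering. Suppose some cluster has more than $3(s-1)$ objects outside its largest piece. Then its pieces can be divided into two families with at least $s$ objects each. Indeed, if the largest piece has at least $s$ objects, use it as one family. Otherwise, collect pieces until their total first reaches $s$. This total is at most $2s-2$, so at least $s$ objects remain.

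Take $s$ objects from each family as $U_i$ and $V_i$, remove them, and repeat. When this is no longer possible, delete from every cluster of both clusterings the objects outside its largest piece. This deletes at most $6r(s-1)$ further objects and makes the clusterings agree. ∎

**Proof of Theorem 3.** Use the sampling step of Section 2.2, and set

$$\Delta_0=\frac{352L}{\gamma^2p}+\min\Big\{\frac{46\sqrt{rL}}{\gamma p},\frac{176L}{\gamma^2p^2}\Big\},\qquad s=\min\Big\{\Big\lfloor\frac1p\Big\rfloor,\Big\lceil\frac{\Delta_0}{12r}\Big\rceil\Big\}.$$

Either $s\ge1/(2p)$ or $s\ge\max\{1,\Delta_0/(12r)\}$. In both cases,

$$\gamma^2p^2s\Delta_0\ge176L.\tag{8}$$

For each unordered pair $C,C'\in\mathcal F$, apply Lemma 2. If $S$ meets both $U_i$ and $V_i$, choose $u\in S\cap U_i$ and $v\in S\cap V_i$ uniformly, and put $\xi_i=C_{uv}(A_{uv}-\tau)$. Otherwise put $\xi_i=0$. Say that $C$ beats $C'$ if $\sum_i\xi_i>0$, and that $C'$ beats $C$ if $\sum_i\xi_i<0$. No candidate beats itself. Output a minimizer $\widehat C$ of

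$$g(C)=\max\{\operatorname{dist}(C,C'):C'\in\mathcal F,\ C\text{ does not beat }C'\}.$$

Let $C^*$ and $R^*$ be the candidate and the exceptional set in the hypothesis, and put $\Delta_1=\max\{\Delta_0,16|R^*|/\gamma\}$. Consider the comparison of $C=C^*$ with a candidate $C'$ at distance at least $\Delta_1$. Since $6r(s-1)\le\Delta_0/2$, Lemma 2 gives $\ell\ge\Delta_1/(4s)$.

The $\xi_i$ are independent and lie in $[-1,1]$. Each index $i$ is used with probability $\pi=(1-(1-p)^s)^2\ge(ps)^2/4$, and its pair is then uniform in $U_i\times V_i$. A pair avoiding $R^*$ contributes mean at least $\gamma$, and any other pair contributes at least $-1$. Therefore

$$\mathrm E\sum_i\xi_i\ge\pi\big(\gamma\ell-2|R^*|/s\big)\ge\pi\gamma\ell/2,\qquad\sum_i\operatorname{Var}\xi_i\le\pi\ell.$$

By Bernstein's inequality and (8),

$$\Pr\Big[\sum_i\xi_i\le0\Big]\le e^{-\gamma^2\pi\ell/11}\le e^{-\gamma^2p^2s\Delta_0/176}\le e^{-L}.$$

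So, with probability at least $1-1/n$, we have $g(\widehat C)\le g(C^*)\le\Delta_1$. One of $\widehat C$ and $C^*$ fails to beat the other, and hence $\operatorname{dist}(\widehat C,C^*)\le\Delta_1$. This gives $\operatorname{dist}(\widehat C,T)\le\Delta_1+|R^*|$. Dividing by $N$ proves the theorem. ∎

**Proof of Corollary 1.** We may assume $r\le N$. Let $R^*$ be the exceptional set. We use the standard fact that $H\ge2$ hyperplanes in $\mathbb R^D$ have $H^{O(D)}$ sign patterns, which can be enumerated with $H^{O(D)}$ linear programs.

If $r\le d$, let $\mathcal F$ consist of the partitions given by the largest of $r$ affine scores, with ties broken by index. Then $|\mathcal F|\le N^{O(dr)}$. As shown in Appendix B, one member agrees with $T$ outside $R^*$.

If $r>d$, enumerate the $N^{O(d^2)}$ graphs $\{\operatorname{sim}_M>\theta\}$. From each graph, delete a maximal family of disjoint bad triples, which leaves a disjoint union of cliques. Keep the $r$ largest cliques as clusters and put all other objects into the first cluster. Let $\mathcal F$ be the resulting family.

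For a graph that agrees with $T$ outside $R^*$, every bad triple meets $R^*$, so at most $3|R^*|$ objects are deleted. The surviving objects outside $R^*$ lie in at most $r$ cliques. The $r$ largest cliques therefore miss at most $4|R^*|$ objects, and the candidate agrees with $T$ outside a superset of $R^*$ of size at most $5|R^*|$.

In both cases Theorem 3 applies with $L=O(d\min(d,r)\log N)$. ∎

### D Proof of Theorem 4

We draw $T$ at random and bound the average error. We construct the bilinear similarity $\Phi(u,v)=\mathbf x_u^\top M\mathbf x_v$. The Mahalanobis form equals $2\Phi(u,v)-\Phi(u,u)-\Phi(v,v)$, so it defines the same clustering, after a change of threshold, whenever $\Phi$ has a constant diagonal. Several objects may be copies of one point, and unused coordinates are zero.

**First construction.** Put $q=\min\{\lfloor r/2\rfloor,\lfloor d/6\rfloor\}$ and $t=\lfloor d/(6q)\rfloor$. Then $qt\ge\max\{3,d/12\}$. The points are the triples $u=(i,j,s)\in[q]\times[q]\times[t]$, with row $i$, column $j$ and features

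$$\mathbf x_u=\big(\mathbf e_{i,s}\otimes(1,j,j^2),\ \ \mathbf e_{j,s}\otimes(1,i,i^2)\big)\in\mathbb R^{6qt},$$

where the $\mathbf e_{i,s}$ are the standard basis vectors of $\mathbb R^{qt}$. There is one cluster for each row and one for each column. Given signs $\sigma$, the point $u$ joins its row cluster if $\sigma(u)=1$ and its column cluster otherwise.

*Every such clustering is linear.* Let $(a(u),b(u))=(1,-3)$ if $\sigma(u)=1$, and $(-3,1)$ otherwise. For $v=(i',j',s')$, define

$$P(u,v)=a(i,j',s')(j-j')^2+b(i,j',s)(i-i')^2+\tfrac14\sigma(i,j',s)\,\sigma(i,j',s').$$

For fixed $(i,s)$ and $(j',s')$, this is a polynomial of degree at most two in each of $j$ and $i'$. It is therefore bilinear in the first half of $\mathbf x_u$ and the second half of $\mathbf x_v$. Put $Q(u,v)=P(u,v)+P(v,u)$. There are three cases in which $u$ and $v$ could share a cluster.

* If $i=i'$ and $j\ne j'$, then $Q$ is within $1/2$ of $(a(u)+a(v))(j-j')^2$. It is positive if both points choose the row, and negative otherwise.
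* If $j=j'$ and $i\ne i'$, then $Q$ is within $1/2$ of $(b(u)+b(v))(i-i')^2$. It is positive if both points choose the column, and negative otherwise.
* If $i=i'$ and $j=j'$, then $Q=\sigma(u)\sigma(v)/2$.

The function $(i-i')^2(j-j')^2$ is also bilinear in the features, and it vanishes exactly in these three cases. For large $\Lambda$, the similarity $\Phi=Q-\Lambda(i-i')^2(j-j')^2$ with threshold $0$ therefore defines the clustering. Its diagonal is the constant $1/2$.

*If $r\ge d$, we can take $M\succeq0$.* In this case $t=1$, and we drop the index $s$. Define $\mathbf g(u),\mathbf g'(u)\in\mathbb R^q$ by

$$\mathbf g(u)_l=a(i,l)(j-l)^2+\tfrac14,\qquad\mathbf g'(u)_l=b(l,j)(i-l)^2.$$

The vector $(\mathbf e_i+\epsilon\mathbf g'(u),\ \mathbf e_j+\epsilon\mathbf g(u))$ is a linear function $W\mathbf x_u$ of the features. With $M=W^\top W$,

$$\Phi(u,v)=\mathbf 1\{i=i'\}+\mathbf 1\{j=j'\}+\epsilon Q(u,v)+O(\epsilon^2),$$

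where the implied constant depends on $q$. For small $\epsilon$, the threshold $1$ defines the clustering with margin at least $\epsilon$. The diagonal is constant up to $O(\epsilon^2)$, so the Mahalanobis form works as well.

*The error.* In each row, set one point aside and form as many disjoint pairs as possible from the others. This gives $m_0\ge q^2t/4=\Omega(d\min(d,r))$ disjoint pairs of points. Keep $m=\min\{m_0,n\}$ of them, and make $w=\lfloor N/(4n)\rfloor\ge N/(8n)$ copies of each of their points. All remaining objects are copies of a point that was set aside.

Draw $\sigma$ uniformly. For a kept pair, none of its $2w$ objects is annotated with probability at least $1-2wn/N\ge1/2$. In that event its two signs are independent of everything the learner sees. The two points share a cluster with probability $1/4$ or $1/2$, so any prediction is wrong with probability at least $1/4$.

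Matching the copies gives $mw$ disjoint pairs of objects, each predicted wrongly with probability at least $1/8$. Hence

$$\mathrm E\operatorname{err}(\widehat C)\ge\frac{mw}{8N}=\Omega\Big(\min\Big\{1,\frac{d\min(d,r)}n\Big\}\Big).\tag{9}$$

If $r\le d^2$, then $d\sqrt r\le d\min(d,r)$, and (9) proves the theorem. If $r>d^2$ and $n\le d^2$, then (9) is $\Omega(1)$. It remains to treat $r,n>d^2$.

**Second construction.** Now put $q=\lfloor d/2\rfloor-1$ and $m=q^2$, so that $d^2/9\le m\le d^2/4$. Let

$$t=\Big\lfloor\min\Big\{\frac r{3m},\frac{N^2}{4n^2},\frac{n^2}{m^2}\Big\}\Big\rfloor\ge1,\qquad w=\Big\lfloor\frac N{2n\sqrt t}\Big\rfloor\ge1.$$

Choose distinct unit vectors $\omega_0$ and $\omega_{ijs}$ in $\mathbb R^2$, for $i,j\in[q]$ and $s\in[t]$. For each $(i,j,s)$, create a *couple* of points

$$(\Lambda\omega_{ijs},\mathbf e_i,0),\qquad(\Lambda\omega_{ijs},0,\mathbf e_j)\qquad\text{in }\mathbb R^{2+2q},$$

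with $w$ copies of each. This uses $2mtw\le N$ objects. The rest are copies of $(\Lambda\omega_0,\mathbf e_1,0)$.

For a uniformly random $q\times q$ sign matrix $\sigma$, take

$$M=I_2\oplus\begin{pmatrix}I&\sigma/q\\ \sigma^\top/q&I\end{pmatrix}\succeq0,\qquad\theta=\Lambda^2.$$

The diagonal of $\Phi$ is $\Lambda^2+1$, and the two points of a couple have similarity $\Lambda^2+\sigma_{ij}/q$. For large $\Lambda$, points with different $\omega$ have similarity below $\Lambda^2$. So a couple forms one cluster if $\sigma_{ij}=1$ and two clusters otherwise. There are at most $2mt+1\le r$ clusters.

The labels depend on $\sigma_{ij}$ only if both points of one of its $t$ couples have annotated copies. This has probability at most $tw^2(n/N)^2\le1/4$. Matching copies within couples gives $mtw$ disjoint pairs, each predicted wrongly with probability at least $3/8$. Therefore

$$\mathrm E\operatorname{err}(\widehat C)\ge\frac{3mtw}{8N}\ge\frac{3m\sqrt t}{32n}=\Omega\Big(\min\Big\{\frac{d\sqrt r}n,\frac{d^2N}{n^2},1\Big\}\Big).$$

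For $r>d^2$ this is $\Omega(\rho)$. ∎

### E Proof of Theorem 5

We again draw $T$ at random, so we may assume that the learner is deterministic.

**Part (a).** Put $q=\lfloor d/14\rfloor$, $m=\min\{q^2,n\}$, and

$$w=\Big\lfloor\min\Big\{\Big(\frac N{28n}\Big)^2,\frac N{4m}\Big\}\Big\rfloor\ge1,\qquad K=\Big\lceil\frac{7n}{m\sqrt w}\Big\rceil.$$

Choose $m$ *groups* $(i,j)\in[q]^2$. Each group has one left object and one right object for every $(a,l)\in[K]\times[w]$. This uses $2mKw\le14n\sqrt w+2mw\le N$ objects. The remaining objects are left objects with $i=j=l=1$ and distinct values $a>K$, and they are not counted in any group.

The features of left and right objects, in $\mathbb R^{14q}$, are respectively

$$\big(\mathbf e_i\otimes(1,j,j^2,a,a^2,l,l^2),\,0\big)\qquad\text{and}\qquad\big(0,\,\mathbf e_j\otimes(1,i,i^2,a,a^2,l,l^2)\big).$$

Each $(i,j)\in[q]^2$ independently receives a uniform *secret* $(\alpha,\beta,h)$, with $\alpha,\beta\in[K]$ and $0\le h<\lceil w/2\rceil$. Within a group, the left object $(\alpha,l)$ and the right object $(\beta,l+h)$ form a cluster for every $l\le w-h$. All other objects are singletons.

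This clustering is linear. For two objects on the same side, let $-\Phi$ be the squared distance between their labels $(i,j,a,l)$. For a left object $(i,j,a,l)$ and a right object $(i',j',a',l')$, let

$$-\Phi=(i-i')^2+(j-j')^2+(a-\alpha)^2+(a'-\beta)^2+(l'-l-h)^2,$$

where $(\alpha,\beta,h)$ is the secret of $(i,j')$. Then $\Phi$ is bilinear in the features, equals zero within clusters, and is at most $-1$ between clusters.

A group has $H=K^2\lceil w/2\rceil\ge24n^2/m^2$ possible secrets. They define matchings of size at least $w/2$, no two of which share a pair. So any fixed clustering of the group is at distance less than $w/4$ from at most one of them.

Fix a group and condition on all other secrets. Consider the *null run* of the learner, in which this group consists of singletons. Let $U$ be the first $n_0=\lfloor4n/m\rfloor$ objects of the group chosen in that run, or all of them if there are fewer. At most $n_0^2/4\le4n^2/m^2$ secrets match two objects of $U$. For any other secret, the real run either chooses more than $n_0$ objects of the group or coincides with the null run.

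Consequently, with probability at least $1-(4n^2/m^2+1)/H\ge3/4$, either the group has more than $n_0$ annotated objects, or the output restricted to it is at distance at least $w/4$ from the truth. In any run, at most $m/4$ groups have more than $n_0$ annotated objects. Summing over the groups,

$$\mathrm E\operatorname{err}(\widehat C)\ge\frac{mw}{8N}=\Omega\big(\min\{1,mN/n^2\}\big)=\Omega\big(\min\{1,d^2N/n^2\}\big).$$

**Part (b).** Take the grid $[K]^2$ as features. For coprime $a,b\in[K/2]$, the matrix $M=(b,-a)^\top(b,-a)$ with threshold $-1/2$ clusters the grid into lines of direction $(a,b)$. There are at least $N/8$ such directions, because the sum of $1/\ell^2$ over primes $\ell$ is less than $1/2$. Choose one uniformly.

Two distinct grid points share a cluster for at most one direction. Each direction joins at least $N/4$ pairs $(z,z+(a,b))$. These pairs form paths, so they contain $N/8$ disjoint pairs. Clusterings with different directions are therefore at distance at least $N/8$.

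Consider the run in which every label is "different". It is also the real run for all but $\binom n2\le N/32$ directions. Its output is at distance less than $N/16$ from at most one of the clusterings. So the error is at least $1/16$ for at least half of the directions. ∎

### F Proof of Theorem 6

Place the objects on the unit circle in *couples*, so that the two points of each couple are distinct and closer than any two points of different couples. With $M=I$, both the clustering into singletons and the clustering into couples are linear. Fix a small $\epsilon>0$ and an integer $h\geq1$ with $\kappa(h+1)>1$.

**Two distributions of cluster sizes.** For a large integer $Q$, Lagrange interpolation gives $f(1)=\sum_{l=1}^hc_lf(Q^l)$ for all polynomials $f$ of degree less than $h$, where

$$c_l=\prod_{l'\ne l}\frac{1-Q^{l'}}{Q^l-Q^{l'}}.$$

As $Q\to\infty$, we have $c_1\to1$ and $c_l\to0$ for $l>1$. Move the negative terms to the left side and normalize. For large $Q\ge1/\epsilon$, this gives rational probability distributions $\nu_1,\nu_2$ on $\{1,Q,\dots,Q^h\}$ with equal moments up to order $h-1$, and with $\nu_1(1)\ge1-\epsilon$ and $\nu_2(1)=0$.

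Fix a large and suitably divisible integer $H$. For $a=1,2$, take the partition of the integer $2H$ with $2H\nu_a(s)/s$ parts of size $s$. The two partitions have equal power sums of orders $1,\dots,h$.

**Two random clusterings.** Let $N\to\infty$ through multiples of $6H$, and divide the couples into blocks of $3H$. In model $a$, treat the blocks independently as follows. Split $H$ random couples into singleton clusters. Group the other $2H$ couples into clusters uniformly at random, with the numbers of couples given by the $a$-th partition.

Consider $k\le h$ given unsplit couples of a block. The probability that they induce a given partition with part sizes $k_1,\dots,k_j$ is

$$\frac1{(2H)_k}\sum_{g_1,\dots,g_j\text{ distinct}}\ \prod_{i=1}^j(s_{g_i})_{k_i},$$

where $s_g$ is the size of part $g$ and $(s)_k$ is the falling factorial. By inclusion–exclusion, this depends only on the power sums of orders $1,\dots,h$. It is therefore the same in both models.

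The probability that some block has more than $h$ annotated objects is $O_{H,h}(N^{1-\kappa(h+1)})=o(1)$. So the laws of the output in the two models are $o(1)$ apart in total variation. Let $x$ be the expected fraction of couples that the output keeps together. It is the same in both models up to $o(1)$.

Blocks with an annotated object contain $o(N)$ objects in total. In every other block, the truth is independent of the output.

**Model 1.** Delete one object from every split couple, and delete all clusters that contain several couples. What remains is linear, so $\operatorname{opt}(T)\le1/6+\epsilon$. In a block with no annotated object, the output is wrong about a couple with probability $1/3$ if it keeps the couple together, and $2/3$ otherwise. Hence

$$\mathrm E[\operatorname{err}(\widehat C)-\operatorname{opt}(T)]\ge\frac{1-x}6-\epsilon-o(1).\tag{10}$$

**Model 2.** Deleting all unsplit couples shows that $\operatorname{opt}(T)\le2/3$. Let $U$ be a largest set on which $\widehat C$ and $T$ agree. We bound the number of objects of unsplit couples that $U$ retains in a block with no annotated object.

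The retained part of each true cluster lies in one output cluster, and different true clusters use different output clusters. At most $6\sqrt H$ output clusters have more than $\sqrt H$ objects in the block. The other output clusters contain at most $3H^{3/2}$ pairs within the block. Each such pair from different couples shares a true cluster with probability at most $Q^h/H$.

In expectation, therefore, at most $(6+3Q^h)\sqrt H$ true clusters retain more than two objects, and each retains at most $2Q^h$. The unsplit couples form at most $2H/Q$ clusters. So the expected number of their objects that are retained is at most

$$4H/Q+2Q^h(6+3Q^h)\sqrt H\le6\epsilon H$$

for large $H$. In addition, $U$ omits an object from every split couple that the output keeps together. Hence

$$\mathrm E[\operatorname{err}(\widehat C)-\operatorname{opt}(T)]\ge\frac x6-\epsilon-o(1).\tag{11}$$

The right sides of (10) and (11) sum to $1/6-2\epsilon-o(1)$. For small $\epsilon$ and large $N$, one of them exceeds $1/13$, and some clustering $T$ in that model has the claimed excess error. ∎
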